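\documentclass{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{question}{Question}

\title{The largest minimally rich domains for majority voting, and for Arrovian voting rules without vetoes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A domain of linear orders is minimally rich if each alternative is ranked first by at least one of its orders. In this paper we prove that a minimally rich Condorcet domain on $n$ alternatives has at most $2^{n-1}$ orders, the size of Black's single-peaked domain. Thus the conjecture of Johnson and Craven, which fails by an exponential factor for general Condorcet domains, is true under minimal richness. We classify the domains which attain the bound, both by a recursive construction and through their restrictions to four alternatives.

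Next we go beyond majority voting. The same bound, with the same extremal domains, holds for every minimally rich domain on which some social welfare function, for finitely many voters, satisfies independence of irrelevant alternatives and gives no voter a veto. Anonymity, neutrality and monotonicity are not assumed.

Finally we relax minimal richness. If such a function exists on a domain with at least $(2+\varepsilon)^n$ orders, then a positive proportion of the alternatives, depending only on $\varepsilon>0$, is never ranked first. For peak-pit domains in which $k\geq2$ alternatives can be ranked first and $m\geq 1$ cannot, the maximum size lies between $0.2\cdot 2^k\cdot 2.23^m$ and $2^kC^m$, for an absolute constant $C$.
\end{abstract}

\section{Introduction}

Arrow's theorem \cite{Arrow} shows that a reasonable voting rule can satisfy independence of irrelevant alternatives (IIA) only if the preferences of the voters are restricted. The classical restriction is Black's single-peaked domain \cite{Black}. It is a Condorcet domain, meaning that pairwise majority voting on it is transitive, and it contains $2^{n-1}$ orders on $n$ alternatives. It is also \emph{minimally rich} \cite{Aswal}: every alternative is the first choice in some order. This is a standard assumption in the study of restricted domains, and a natural one for elections, since without it there is a candidate whom no voter is allowed to put first.

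Johnson, and later Craven, conjectured that no Condorcet domain is larger than Black's; see \cite{Improved} for the history. This was disproved by Abello and Johnson \cite{AJ}, and Fishburn \cite{Fishburn} showed that the conjecture fails by an exponential factor. The recent construction in \cite{Spin} has size at least $0.2029\cdot 2.234^n$, while Raz \cite{Raz} gave an upper bound of the form $K^n$. The largest known domains have very few possible winners. In the record domains for $n=20$ at most six alternatives can be ranked first \cite{Improved}, and in the balanced domains of \cite{Spin} only two can. As pointed out in \cite{Improved}, little has been proved about this parameter for general Condorcet domains.

Markstr\"om, Riis and Zhou \cite{MRZ} used the size of a domain together with its number of possible winners in order to compare voting rules. Building on \cite{DM} and \cite{Barbie}, they found that plurality can satisfy Nash's version of IIA on domains of size $2^{n-1}$, but only with two possible winners, and that the Borda count needs exponentially smaller domains under both Nash's and Arrow's versions. A minimally rich domain on which the Borda count satisfies Arrow's IIA has at most $n$ orders \cite{Barbie}. Their point of comparison is the class of maximal Arrow's single-peaked domains, all of which are minimally rich and have size $2^{n-1}$ by a theorem of Slinko \cite{Slinko}. This raises the question which we answer here. If every alternative is to be a possible winner, can majority voting, or some other rule, work on a domain larger than Black's?

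The closest earlier results concern special classes of Condorcet domains. The bound $2^{n-1}$ is known when all triples satisfy never conditions of the same type, see Raynaud \cite{Raynaud} and the surveys \cite{Monjardet,PS}. Mixing two types, never top and never bottom, is what produces the large domains mentioned above. Puppe \cite{Puppe} showed that a minimally rich Condorcet domain which is connected and contains two reversed orders is single-peaked. The maximal Arrow's single-peaked domains have a recursive description \cite{Slinko}, and correspond to regular vines \cite{TTT}. A general minimally rich Condorcet domain mixes never bottom and never middle conditions, and is not covered by any of these results.

In Section \ref{sec:size} we prove that this mixture never gives more than $2^{n-1}$ orders, and in Section \ref{sec:structure} we find all the domains which attain the bound. They form a class which contains the maximal Arrow's single-peaked domains, the maximal group-separable domains, and hybrids of the two.

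In Section \ref{sec:rules} we turn to general voting rules. We show that on a minimally rich domain with more than $2^{n-1}$ orders every social welfare function which satisfies IIA and the Pareto principle gives some voter a veto. This is a form of Arrow's theorem with a sharp threshold for the size of the domain. In Section \ref{sec:winners} we bound the size of a domain in terms of its number of possible winners, and we end with a short discussion.

\section{Notation and definitions}

Throughout, $X$ is a set of $n\geq 1$ alternatives, and $\overline{Y}=X\setminus Y$. A \emph{domain} $D$ is a non-empty set of linear orders on $X$. We write an order as a word, with the most preferred alternative first. The restriction of $D$ to $Y\subseteq X$ is denoted by $D|_Y$, and a word on $Y$ \emph{occurs} if it belongs to $D|_Y$. The set of orders in $D$ which rank $c$ above $b$ is denoted by $D[c>b]$. If $E$ and $F$ are domains on disjoint sets then $E\cdot F$ is the set of all concatenations of an order in $E$ with an order in $F$. A restriction to the empty set consists of the empty word.

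An alternative is a \emph{possible winner} if some order in $D$ ranks it first, and it is \emph{terminal} if some order in $D$ ranks it last. Both properties are kept when we restrict to a set containing the alternative. The domain is \emph{minimally rich} if all alternatives are possible winners.

A triple of alternatives satisfies a \emph{never top} condition if one of its members is not first in any order of the restriction to that triple. \emph{Never middle} and \emph{never bottom} conditions are defined in the same way. A \emph{cycle} is a set of three orders of the form $\{abc,bca,cab\}$. A domain is a \emph{Condorcet domain} if the majority relation is transitive whenever an odd number of voters choose orders from it. We use the standard facts \cite{Sen,PS} that a triple satisfies a never condition if and only if the restriction to it contains no cycle, and that $D$ is a Condorcet domain if and only if this holds for all triples. A Condorcet domain is \emph{maximal} if no other Condorcet domain on $X$ contains it.

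In an \emph{Arrow's single-peaked domain} each triple satisfies a never bottom condition, and in a \emph{peak-pit domain} each triple satisfies a never bottom or a never top condition. \emph{Black's single-peaked domain} on $\{1,\ldots,n\}$ consists of the $2^{n-1}$ orders in which $j$ is not ranked below both $i$ and $l$, for any $i<j<l$.

\section{The size of minimally rich Condorcet domains}\label{sec:size}

No triple in a minimally rich domain can satisfy a never top condition. So every minimally rich Condorcet domain belongs to the following class, in which we also allow cycles since they will be needed in Section \ref{sec:rules}.

\begin{definition}
A domain is \emph{tame} if, for every triple, either the triple satisfies a never middle or a never bottom condition, or the restriction to the triple is equal to a cycle.
\end{definition}

Restrictions of tame domains are tame. Our bound rests on one property of the triples in such a domain.

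\begin{lemma}\label{lem:triple}
If both $cxy$ and $cyx$ occur in a tame domain, then $c$ is either never in the middle or never last in the triple $\{c,x,y\}$.
\end{lemma}
\begin{proof}
The restriction to the triple is not a cycle, since it has two orders with the same first alternative. Each of $x$ and $y$ is ranked both second and third, so the never middle or never bottom condition must apply to $c$.
\end{proof}

For Arrow's single-peaked domains the bound $2^{n-1}$ follows from the fact that there are at most two terminal alternatives. In a tame domain all alternatives may be terminal. We will therefore split off a set of alternatives instead of a single one. These sets play a role similar to that of modules in Gallai's decomposition of graphs \cite{Gallai}, although they need not be intervals in the orders of the domain.

\begin{definition}
For distinct alternatives $b$ and $c$, let $C(b,c)$ be the set of all $x\neq c$ which are on the same side of $c$ as $b$ in every order of $D$.
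\end{definition}

Note that $C(b,c)$ contains $b$ but not $c$.

\begin{lemma}\label{lem:split}
Let $D$ be tame, let $c$ be terminal, let $b\neq c$, and put $C=C(b,c)$.
\begin{enumerate}
\item If $x\in C$ and $y\notin C\cup\{c\}$, then at most one of $cxy$ and $cyx$ occurs.
\item An order in $D[c>b]$ is determined by its restrictions to $C$ and to $\overline{C}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $y\notin C$, some order puts $c$ between $b$ and $y$, and hence between $x$ and $y$. Since $c$ is terminal, some order puts it below both $x$ and $y$. The first part now follows from Lemma \ref{lem:triple}.

For the second part we must recover the relative position of each $x\in C$ and $y\in\overline{C}$. In an order from $D[c>b]$ all of $C$ is below $c$. So if $y=c$, or if $y$ is above $c$, then $y$ is above $x$. Otherwise $c$ is above both $x$ and $y$, and by the first part their relative position is the same in all such orders. The restriction to $\overline{C}$ tells us which case we are in.
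\end{proof}

\begin{theorem}\label{thm:bound}
A tame domain on $n$ alternatives has at most $2^{n-1}$ orders.
\end{theorem}
\begin{proof}
We use induction on $n$, the case $n=1$ being trivial. Let $n\geq 2$. If there is only one terminal alternative then deleting it does not change the size of the domain, and $|D|\leq 2^{n-2}$. Otherwise let $b$ and $c$ be distinct terminal alternatives, and put $C=C(b,c)$. Both $C$ and $\overline{C}$ are non-empty, so Lemma \ref{lem:split} and induction give
\begin{equation}\label{eq:half}
\bigl|D[c>b]\bigr|\leq \bigl|D|_C\bigr|\,\bigl|D|_{\overline{C}}\bigr|\leq 2^{|C|-1}2^{n-|C|-1}=2^{n-2}.
\end{equation}
Since $b$ is also terminal, the same bound holds for $D[b>c]$, and these two sets partition $D$.
\end{proof}

\begin{corollary}\label{cor:condorcet}
{\ }
\begin{enumerate}
\item The maximum size of a minimally rich Condorcet domain on $n$ alternatives is $2^{n-1}$.
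\item A Condorcet domain with more than $2^{n-1}$ orders has a triple whose only never condition is of type never top, and a triple whose only never condition is of type never bottom.
\end{enumerate}
\end{corollary}
\begin{proof}
Black's domain attains the bound in the first part. For the second part, Theorem \ref{thm:bound} shows that the domain is not tame, and neither is the domain obtained by reversing all its orders.
\end{proof}

\section{The structure of the maximum domains}\label{sec:structure}

We call a tame domain \emph{extremal} if it has size $2^{n-1}$. Unlike for Arrow's single-peaked domains, maximality is not enough to reach this size. The well-known domain $\{1234,2413,3142,4321\}$ is a minimally rich maximal Condorcet domain with only four orders, see \cite{PS}. We now give two descriptions of the extremal domains.

\subsection{A recursive description}

\begin{definition}\label{def:block}
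\emph{Block domains} are defined recursively. The domain on one alternative is a block domain. Next let $X$ be the disjoint union of $A$, $B$ and $M$, where only $M$ may be empty. Let $E$ and $F$ be block domains on $M\cup B$ and $M\cup A$ respectively, such that
\[
E|_M=F|_M,\qquad E|_M\cdot E|_B\subseteq E,\qquad F|_M\cdot F|_A\subseteq F.
\]
Then $D=(E\cdot F|_A)\cup(F\cdot E|_B)$ is a block domain.
\end{definition}

So each order ends with one of the two blocks $A$ and $B$. The step with $|A|=|B|=1$ is a case of the never-last composition of Keehan and Slinko \cite{KS}. Using only this step we get the maximal Arrow's single-peaked domains \cite{Slinko,TTT}. Using only steps with $M=\emptyset$ we get the maximal group-separable domains, which go back to Inada \cite{Inada}. For an example of neither kind, take $A=\{3,4\}$, $B=\{1\}$, $M=\{2\}$ and $F=\{234,243,324,423\}$. This gives
\[
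\{1234,\ 1243,\ 2134,\ 2143,\ 2341,\ 2431,\ 3241,\ 4231\}.
\]

\begin{proposition}\label{prop:block}
A block domain is a minimally rich Condorcet domain, and its restriction to any non-empty set $Y$ has size $2^{|Y|-1}$.
\end{proposition}
\begin{proof}
We use induction along Definition \ref{def:block}. The three conditions there give $D|_{M\cup B}=E$ and $D|_{M\cup A}=F$. Every order in $E$ or $F$ is an initial segment of an order in $D$, so $D$ is minimally rich.

A triple which avoids $A$ or avoids $B$ satisfies a never condition by induction. In a triple with one member in each of $A$, $B$ and $M$, the member in $M$ is never last. If a triple has two members in one block and one in the other, then the latter member is never in the middle. Hence $D$ is a Condorcet domain.

If $Y$ avoids $A$ or avoids $B$ then the size of $D|_Y$ is given by induction. Otherwise $D|_Y$ is the disjoint union of $E|_{Y\setminus A}\cdot F|_{Y\cap A}$ and $F|_{Y\setminus B}\cdot E|_{Y\cap B}$, each of which has size $2^{|Y|-2}$.
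\end{proof}

For the converse we first record what equality means in the proof of Theorem \ref{thm:bound}.

\begin{lemma}\label{lem:equality}
An extremal domain $D$ with $n\geq2$ has at least two terminal alternatives. Let $b$ and $c$ be any two of them, and put $C=C(b,c)$. Then $D|_C$ and $D|_{\overline{C}}$ are extremal, and every pair in $D|_C\times D|_{\overline{C}}$ is the pair of restrictions of an order in $D[c>b]$.
\end{lemma}
\begin{proof}
With one terminal alternative we would have $|D|\leq 2^{n-2}$. Since both $D[c>b]$ and $D[b>c]$ have size at most $2^{n-2}$, both inequalities in \eqref{eq:half} are equalities.
\end{proof}

\begin{theorem}\label{thm:structure}
A tame domain has size $2^{n-1}$ if and only if it is a block domain. In particular, the maximum minimally rich Condorcet domains are exactly the block domains.
\end{theorem}
\begin{proof}
Block domains are extremal by Proposition \ref{prop:block}. For the converse let $D$ be extremal with $n\geq 2$, and assume that the theorem holds for fewer alternatives. The two restrictions in Lemma \ref{lem:equality} are then block domains, and so they are minimally rich. Hence, for distinct terminal $b$ and $c$, we can find an order in $D[c>b]$ with any prescribed first alternative within $C(b,c)$ and any prescribed first alternative within its complement. The latter alternative is then first in the whole order, since $c$ is above all of $C(b,c)$. We use this freedom several times.

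Call an ordered pair $(b,c)$ of distinct terminal alternatives \emph{clean} if $C(b,c)$ is a final segment of every order in $D[c>b]$.

\medskip
\noindent\emph{Claim. If $(b,c)$ is not clean, then there is a terminal alternative $y\notin C(b,c)\cup\{c\}$ such that $cby$ occurs and $C(b,c)\cup\{c\}\subseteq C(b,y)$.}
\medskip

Put $C=C(b,c)$. Since the pair is not clean, $cxw$ occurs for some $x\in C$ and $w\notin C\cup\{c\}$. By Lemma \ref{lem:split}, $x$ is above $w$ in every order which begins with $c$. Let $\sigma\in D$ begin with $c$, and let $y$ be its last alternative. Suppose that $y\in C$. Then $y\neq x$, and $cwy$ occurs in $\sigma$. An order which begins with $c$ and has $y$ first within $C$ ranks $y$ above $x$ and $x$ above $w$. So $cyw$ also occurs, contrary to Lemma \ref{lem:split}. Hence $y\notin C\cup\{c\}$, the alternative $y$ is terminal, and $cby$ occurs in $\sigma$.

Now consider the orders in $D[c>b]$ which begin with $y$. They show that $ycb$ occurs, and that both $ybu$ and $yub$ occur for each $u\in C\setminus\{b\}$. Since $cby$ occurs we have $y\notin C(c,b)$, so some order in $D[b>c]$ also begins with $y$, and $ybc$ occurs. As $y$ is terminal, Lemma \ref{lem:triple} shows that $y$ is never between $b$ and another member of $C\cup\{c\}$. This proves the claim.

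Choose distinct terminal $b$ and $c$ for which $C(b,c)$ is as large as possible, and put $B=C(b,c)$ and $A=C(c,b)$. By the claim $(b,c)$ is clean. Suppose that $(c,b)$ is not. The claim then gives an alternative $y$ such that $bcy$ occurs and $y$ is never between $b$ and $c$. The first property shows that $y\notin B$. But an order which begins with $c$ has $B$ as a final segment, and so it contains $cyb$. This contradiction shows that $(c,b)$ is clean too.

The sets $A$ and $B$ are disjoint. Indeed $b\notin A$, and if $y\in B\setminus\{b\}$ then an order in $D[c>b]$ with $b$ first within $B$ contains $cby$, so $y\notin A$. Since both pairs are clean, Lemma \ref{lem:equality} gives
\[
D=\bigl(D|_{\overline{A}}\cdot D|_A\bigr)\cup\bigl(D|_{\overline{B}}\cdot D|_B\bigr).
\]
Put $M=\overline{A\cup B}$, $E=D|_{\overline{A}}$ and $F=D|_{\overline{B}}$. Then $E$ and $F$ are block domains with the same restriction to $M$. Restricting the second part of the union to $\overline{A}$ gives $E|_M\cdot E|_B\subseteq E$, and restricting the first part to $\overline{B}$ gives $F|_M\cdot F|_A\subseteq F$. So $D$ is a block domain.
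\end{proof}

\subsection{A local description}

The extremal domains can also be recognised from their restrictions to four alternatives. Let us say that a tame domain is \emph{locally extremal} if its restriction to every non-empty set of at most four alternatives is extremal. Each triple then has four orders, and for a unique member $x$ of the triple they are either
\[
\{xyz,xzy,yzx,zyx\}\qquad\text{or}\qquad\{xyz,xzy,yxz,zxy\}.
\]
We call $x$ the \emph{pivot} of the triple. It is never in the middle in the first case and never last in the second. It is the only member subject to a never condition, and the only member which is first in two of the orders.

\begin{lemma}\label{lem:pair}
A locally extremal domain with $n\geq 2$ has two alternatives $a$ and $a'$ such that every other alternative $x$ is the pivot of $\{a,a',x\}$.
\end{lemma}
\begin{proof}
We use induction on $n$. Each pair is ranked in both ways, so there are at least two terminal alternatives. If there are exactly two, we take these as $a$ and $a'$, and no other $x$ is ever last in $\{a,a',x\}$.

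Otherwise take three terminal alternatives. Let $c$ be the pivot of this triple and $b$ another member. Since $c$ is terminal it is never in the middle of the triple, so $C=C(b,c)$ satisfies $2\leq|C|<n$. We will show that each $y\notin C$ is the pivot of $\{x,x',y\}$ for all distinct $x,x'\in C$. The lemma then follows by applying induction to $D|_C$.

For $y=c$ this is clear, so let $y\notin C\cup\{c\}$ and put $Q=\{c,y,x,x'\}$. In the extremal domain $D|_Q$ the alternative $c$ is terminal, and both $C(x,c)$ and $C(x',c)$ equal $\{x,x'\}$. So Lemma \ref{lem:equality} gives the following implication:
\begin{equation}\label{eq:quad}
\text{if $x$ or $x'$ is terminal in $D|_Q$, then both $ycxx'$ and $ycx'x$ occur.}
\end{equation}
Since $b$ is terminal, \eqref{eq:quad} applies whenever $x'=b$. This shows that $ycx$ occurs for every $x\in C$, including $x=b$. An order containing $ycx$ has $x$ or $x'$ last within $Q$. Hence \eqref{eq:quad} applies to all distinct $x,x'\in C$, and $y$ is the pivot of $\{x,x',y\}$.
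\end{proof}

\begin{theorem}\label{thm:local}
Let $D$ be a tame domain with $n\geq4$. Then $D$ has size $2^{n-1}$ if and only if it is a maximal Condorcet domain whose restriction to every set of four alternatives has size 8.
\end{theorem}
\begin{proof}
Let $\widehat{D}$ be the set of all orders on $X$ whose restriction to each triple $T$ lies in $D|_T$. This domain contains $D$ and has the same restrictions to triples, so it is tame.

Suppose that $D$ is extremal. By Theorem \ref{thm:structure} and Proposition \ref{prop:block} it is a Condorcet domain with eight orders on each set of four alternatives, and four orders on each triple. Five orders on a triple contain a cycle, so every Condorcet domain containing $D$ lies in $\widehat{D}$. Theorem \ref{thm:bound} gives $\widehat{D}=D$, and so $D$ is maximal.

Conversely, the stated conditions imply that $D=\widehat{D}$ and, by Theorem \ref{thm:structure} and Proposition \ref{prop:block}, that $D$ is locally extremal. So it suffices to show that $|\widehat{D}|\geq 2^{n-1}$ for every locally extremal $D$ with $n\geq3$. This is clear for $n=3$. Let $n\geq4$ and take $a,a'$ as in Lemma \ref{lem:pair}.

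We extend each order $\tau$ on $X\setminus\{a'\}$ to a tournament $\tau^+$ on $X$ as follows. We put $a$ above $a'$, and we put $x\notin\{a,a'\}$ below $a'$ exactly when $x$ is below $a$ in $\tau$ and is never in the middle in $D|_{\{a,a',x\}}$. Since $x$ is the pivot of that triple, each order in $D[a>a']$ is obtained by this rule from its restriction to $X\setminus\{a'\}$.

Let $Q=\{a,a',x,y\}$ be a set of four alternatives. By what we just said, deleting $a'$ maps $D|_Q[a>a']$ injectively into $D|_{\{a,x,y\}}$. In the same way deleting $a$ maps $D|_Q[a'>a]$ injectively into $D|_{\{a',x,y\}}$. There are eight orders on $Q$ and four on each triple, so both maps are bijections.

Now let $D'=D|_{X\setminus\{a'\}}$ and $\tau\in\widehat{D'}$. The restriction of $\tau^+$ to each such $Q$ is then an order in $D|_Q$. Every triple containing $a'$ lies in some such $Q$, so $\tau^+$ is transitive and belongs to $\widehat{D}$. By induction this gives at least $2^{n-2}$ orders in $\widehat{D}[a>a']$, and by symmetry there are also at least $2^{n-2}$ in $\widehat{D}[a'>a]$.
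\end{proof}

In the terminology of \cite{Local}, a minimally rich maximal Condorcet domain with $n\geq 4$ has size $2^{n-1}$ exactly when it is $(4,8)$-abundant. The maximal Arrow's single-peaked domains have been counted for all $n$, see \cite{TTT}, which suggests the following.

\begin{problem}
Determine the number of non-isomorphic block domains on $n$ alternatives.
\end{problem}

\section{Minimal richness and independence of irrelevant alternatives for general voting rules}\label{sec:rules}

Dasgupta and Maskin \cite{DM} showed, for a continuum of voters, that among anonymous and neutral rules majority voting is well-behaved on the largest class of domains. Without those two axioms there are many more possibilities, see Kalai and Muller \cite{KM}. We now show that this freedom does not lead to larger minimally rich domains, unless some voter is given a veto.

\subsection{Rules without vetoes}

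Fix a finite set of voters. A \emph{profile} assigns an order from $D$ to each voter, and a \emph{social welfare function} on $D$ assigns a complete and transitive relation $\succeq$ on $X$ to each profile. Social ties are allowed, and $\succ$ denotes strict social preference.

\begin{definition}
A social welfare function satisfies \emph{Arrow's IIA} if the social comparison of any $x$ and $y$ depends only on the set of voters who rank $x$ above $y$. It is \emph{veto-free} if $x\succ y$ whenever at most one voter ranks $y$ above $x$.
\end{definition}

Being veto-free combines the Pareto principle with the requirement that no single voter can block a comparison on which all the others agree. The function may treat different voters, and different pairs of alternatives, differently, and it need not be monotone.

Majority voting on a Condorcet domain has both properties for any odd number of voters greater than one. There are also examples on other domains. On the $n$ cyclic shifts of one order the Borda count satisfies Arrow's IIA \cite{Barbie}, and it is veto-free when there are more than $n$ voters. The next lemma shows how limited such cycles must be. Its proof adapts the minimal coalition argument from Arrow's theorem \cite{Arrow} to four orders.

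\begin{lemma}\label{lem:veto}
Suppose that $D$ has a veto-free social welfare function which satisfies Arrow's IIA. If the restriction of $D$ to a triple contains a cycle, then it is equal to that cycle.
\end{lemma}
\begin{proof}
Otherwise we can name the alternatives so that $abc$, $bca$, $cab$ and $acb$ all occur. Let $S$ be a set of voters, minimal under inclusion, such that $b\succeq a$ when $S$ is exactly the set of voters who rank $b$ above $a$. The set of all voters has this property and the empty set does not. Take $i\in S$, and consider three profiles with the following restrictions to the triple.
\begin{center}
\begin{tabular}{cccc}
\toprule
Profile & Voters in $S\setminus\{i\}$ & Voter $i$ & Voters outside $S$\\
\midrule
1 & $bca$ & $abc$ & $cab$\\
2 & $bca$ & $bca$ & $acb$\\
3 & $bca$ & $cab$ & $abc$\\
\bottomrule
\end{tabular}
\end{center}
In profile 1 only $i$ ranks $a$ above $c$, so $c\succ a$. The voters who rank $b$ above $a$ are those in $S\setminus\{i\}$, so $a\succ b$ by minimality. Hence $c\succ b$.

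In profile 2 all voters compare $b$ and $c$ as in profile 1, so $c\succ b$. By the choice of $S$ we have $b\succeq a$. Hence $c\succ a$.

In profile 3 all voters compare $a$ and $c$ as in profile 2, and $a$ and $b$ as in profile 1. Hence $c\succ a\succ b$. But here $i$ is the only voter who ranks $c$ above $b$, so $b\succ c$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:arrow}
Let $D$ be a minimally rich domain which, for some finite set of voters, has a veto-free social welfare function satisfying Arrow's IIA. Then $|D|\leq2^{n-1}$, with equality if and only if $D$ is a block domain. Conversely, every block domain is minimally rich and has such a function.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:veto}, each triple either has a cycle as its restriction or satisfies a never condition. Minimal richness excludes never top conditions, so $D$ is tame, and Theorems \ref{thm:bound} and \ref{thm:structure} apply. The converse follows from Proposition \ref{prop:block}, using majority voting with three voters.
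\end{proof}

The result carries over to rules which choose a single winner, the setting of \cite{DM} and of the results on plurality in \cite{MRZ}. By a \emph{single-winner rule} we mean a rule which chooses one member of each non-empty $Y\subseteq X$, using only the restriction of the profile to $Y$. It satisfies \emph{Nash's IIA} if the alternative chosen from $Y$ is also chosen from each subset of $Y$ which contains it.

\begin{corollary}
Let $D$ be a minimally rich domain with a single-winner rule, for finitely many voters, which satisfies Nash's IIA. Suppose that $x$ is chosen from $\{x,y\}$ whenever at most one voter ranks $y$ above $x$. Then $|D|\leq 2^{n-1}$, with equality if and only if $D$ is a block domain.
\end{corollary}
\begin{proof}
Put $x\succ y$ when $x$ is chosen from $\{x,y\}$. The alternative chosen from a triple beats the other two, so $\succ$ is a linear order. This defines a veto-free social welfare function which satisfies Arrow's IIA.
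\end{proof}

\subsection{The need for the two assumptions}

The large Condorcet domains in \cite{Fishburn,Spin} show that minimal richness cannot be dropped from Theorem \ref{thm:arrow}. Nor can we replace veto-freeness by the Pareto principle and non-dictatorship, or even anonymity, as the familiar unanimity rule with a status quo shows.

Let $D$ consist of the orders on $\{1,\ldots,n\}$ which do not contain $lij$ for any $i<j<l$. Its size is the Catalan number $\frac{1}{n+1}\binom{2n}{n}$ \cite{Knuth}, and it is minimally rich since it contains Black's domain. For $i<j$, put $j\succ i$ if all voters rank $j$ above $i$, and $i\succ j$ otherwise. Let $i<j<l$. If $l\succ j\succ i$ then clearly $l\succ i$. If $l\succ i\succ j$ then some voter has $lij$, which is excluded. So there are no social cycles, and we have an anonymous social welfare function which satisfies the Pareto principle and Arrow's IIA on a minimally rich domain of size $4^{n-o(n)}$.

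\section{Domain size and the number of possible winners}\label{sec:winners}

Our last aim is to measure how much can be gained by allowing some alternatives never to be ranked first. In this section $W$ is the set of possible winners of $D$, and we put $Z=\overline{W}$, $k=|W|$ and $m=|Z|$. We use the following theorem of Raz \cite{Raz}: there is a constant $K\geq 1$ such that a domain on $m$ alternatives, in which no triple is ranked in all six ways, has size at most $K^m$.

\subsection{General domains}

\begin{theorem}\label{thm:winners}
Suppose that $D$ has a veto-free social welfare function satisfying Arrow's IIA, as every Condorcet domain does. Then
\[
|D|\leq 2^{k-1}\binom{n}{m}K^m.
\]
In particular, for each $\varepsilon>0$ there is a $\delta>0$ such that $m\geq\delta n$ for every such domain with $|D|\geq(2+\varepsilon)^n$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:veto} the minimally rich domain $D|_W$ is tame, and Raz's theorem applies to $D|_Z$. An order is determined by its restrictions to $W$ and $Z$ together with the set of ranks used by $Z$, which gives the bound.

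The function $(eK/t)^t$ is increasing on $(0,1]$ and tends to 1 as $t\to0$. Choose $\delta\in(0,1)$ with $(eK/\delta)^\delta<1+\varepsilon/2$. If $0<m<\delta n$ then $|D|\leq 2^n(eKn/m)^m<(2+\varepsilon)^n$, and if $m=0$ then $|D|\leq 2^{n-1}$.
\end{proof}

So any construction of Condorcet domains with growth rate above 2 must keep a fixed proportion of the alternatives from being ranked first.

\subsection{Peak-pit domains}

For peak-pit domains, the class which contains the largest domains found by the search in \cite{Improved} and those constructed in \cite{Spin}, we can replace the binomial coefficient by a factor which does not depend on $k$. Let $h(m)$ be the maximum size of a peak-pit domain on $m$ alternatives. Let $h(k,m)$ be the maximum size of a peak-pit domain with $k$ possible winners and $m$ other alternatives.

\begin{theorem}\label{thm:peakpit}
For all $k\geq2$ and $m\geq1$,
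\[
2^k\,h(m)\leq h(k,m)\leq 2^{k-1}3^m\,h(m).
\]
\end{theorem}
\begin{proof}
The lower bound uses a construction from \cite[Proposition 1]{Improved}. Concatenate Black's domain on $W$ with a maximum peak-pit domain on $Z$, and also include the orders obtained by swapping the last member of $W$ with the first member of $Z$. In a triple with exactly one member in $Z$ that member is never first, and in a triple with exactly one member in $W$ that member is never last. So this is a peak-pit domain of size $2^kh(m)$, and its set of possible winners is $W$.

For the upper bound let $D$ be a peak-pit domain. Fix $\zeta\in D|_Z$ and let $D_\zeta$ be the set of orders in $D$ with this restriction. It suffices to show that $|D_\zeta|\leq2^{k-1}3^m$, and we do so by building the orders from the bottom.

Let $s$ be a proper, possibly empty, final segment of an order in $D_\zeta$, and let $g(s)$ be the number of orders in $D_\zeta$ which end with $s$. Let $P$ be the set of alternatives not in $s$, and put $p=|P\cap W|\geq1$ and $q=|P\cap Z|$. Let $T$ be the set of terminal alternatives of $D|_{P\cap W}$. Every triple in $W$ satisfies a never bottom condition, so $|T|\leq2$. If $q\geq1$, let $z$ be the member of $P\cap Z$ which is lowest in $\zeta$. The alternative immediately above $s$ is always $z$ or a member of $T$.

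Say that $s$ is \emph{blocked} if $q\geq1$ and some $t\in T$ is above $z$ in all orders of $D_\zeta$ which end with $s$. We prove by induction on $|P|$ that
\[
g(s)\leq2^{p-1}3^{q}\quad\text{for all $s$},\qquad g(s)\leq 2^{p}3^{q-1}\quad\text{if $s$ is blocked}.
\]
If $p=1$ then the remaining member of $W$ must come first, so $g(s)=1$ and both bounds hold. Let $p\geq2$.

Suppose that $s$ is blocked by $t$. Then $t$ cannot be immediately above $s$. At most $2^{p-1}3^{q-1}$ orders end with $zs$. If $a\in T\setminus\{t\}$ can be immediately above $s$, then $as$ is still blocked by $t$, since $t$ remains terminal when $a$ is deleted. So at most $2^{p-1}3^{q-1}$ orders end with $as$. Adding these gives the second bound, and hence also the first.

Now let $s$ be arbitrary. If at most two alternatives can be immediately above $s$, then each of them accounts for at most half of $2^{p-1}3^q$ orders, and we are done. Otherwise $T=\{a,b\}$, and each of $a$, $b$ and $z$ can be immediately above $s$. The triple $\{a,b,z\}$ then satisfies no never bottom condition. So it satisfies a never top condition, which must apply to $z$ since $a,b\in W$. It follows that $as$ is blocked by $b$, and $bs$ by $a$. Each of the three extensions of $s$ therefore accounts for at most $2^{p-1}3^{q-1}$ orders, which proves the first bound. Taking $s$ to be empty completes the proof.
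\end{proof}

By \cite[Theorem 1.1]{Spin} we have $h(m)\geq0.2029\cdot2.234^m$ for all $m\geq1$, and by Raz's theorem $h(m)\leq K^m$. This gives the following.

\begin{corollary}
For all $k\geq2$ and $m\geq1$ we have $0.2029\cdot 2^k\cdot2.234^m\leq h(k,m)\leq 2^{k-1}(3K)^m$.
\end{corollary}

So the factor by which a peak-pit domain can exceed Black's domain grows exponentially in the number of alternatives which are never ranked first, uniformly in $k$. For one such alternative the upper bound in Theorem \ref{thm:peakpit} is asymptotically exact, as we see by using a generalised Fishburn domain \cite{Circle}.

\begin{proposition}
As $k\to\infty$ we have $h(k,1)=(3-o(1))2^{k-1}$.
\end{proposition}
\begin{proof}
Split $W=\{1,\ldots,k\}$ into a left part $\{1,\ldots,r\}$, where $r=\lfloor k/2\rfloor$, and a right part. Insert a new alternative $z$ into the orders of Black's domain in all ways for which the alternatives below $z$ lie in a single part. The possible winners are the members of $W$.

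In a triple consisting of $z$ and one alternative from each part, $z$ is never first. If $i<j$ are in the left part and $j$ is below $z$, then $j$ is below $k$ and hence above $i$. So $j$ is never last in $\{i,j,z\}$. The right part is symmetric, and the domain is peak-pit.

For $1\leq j\leq r$, exactly $2^{k-1-j}$ orders in Black's domain end with $j$ alternatives from the left part, and similarly for the right part. So the size is $2^{k-1}(3-2^{-r}-2^{-(k-r)})$. Theorem \ref{thm:peakpit} gives the matching upper bound.
\end{proof}

The proof of Theorem \ref{thm:peakpit} uses that $|T|\leq2$, which can fail when never middle conditions are present, and we have not been able to remove the peak-pit assumption.

\begin{question}
Is there a constant $C$ such that every Condorcet domain with $k$ possible winners and $m$ other alternatives has size at most $2^kC^m$?
\end{question}

\section{Discussion}

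The comparison in \cite{MRZ} showed that plurality and the Borda count cannot satisfy IIA on domains which match Arrow's single-peaked domains in both size and number of possible winners. We have shown that this benchmark is in fact optimal. If every alternative is to be a possible winner and no voter is to have a veto, then no rule satisfies Arrow's IIA on more than $2^{n-1}$ orders. Moreover, every minimally rich domain on which such a rule reaches this size is a Condorcet domain, so majority voting works there too. This supports the case for majority rule made in \cite{DM}, without assuming anonymity or neutrality.

The results also say something about the search for large Condorcet domains. Size is often taken as a measure of how much freedom a domain leaves to the voters. Beyond $2^{n-1}$ orders, however, some alternative must be excluded as a first choice, and a growth rate above 2 requires excluding a fixed proportion of them. While the unrestricted maximum remains unknown, in models where each candidate may have supporters the largest Condorcet domains are the block domains.

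\begin{thebibliography}{99}

\bibitem{AJ} J. M. Abello and C. R. Johnson. How large are transitive simple majority domains? \emph{SIAM Journal on Algebraic and Discrete Methods} 5 (1984), 603--618.

\bibitem{Arrow} K. J. Arrow. \emph{Social Choice and Individual Values}, 2nd edition. Wiley, 1963.

\bibitem{Aswal} N. Aswal, S. Chatterji and A. Sen. Dictatorial domains. \emph{Economic Theory} 22 (2003), 45--62.

\bibitem{Barbie} M. Barbie, C. Puppe and A. Tasn\'adi. Non-manipulable domains for the Borda count. \emph{Economic Theory} 27 (2006), 411--430.

\bibitem{Black} D. Black. On the rationale of group decision-making. \emph{Journal of Political Economy} 56 (1948), 23--34.

\bibitem{DM} P. Dasgupta and E. Maskin. On the robustness of majority rule. \emph{Journal of the European Economic Association} 6 (2008), 949--973.

\bibitem{Fishburn} P. C. Fishburn. Acyclic sets of linear orders. \emph{Social Choice and Welfare} 14 (1996), 113--124.

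\bibitem{Gallai} T. Gallai. Transitiv orientierbare Graphen. \emph{Acta Mathematica Academiae Scientiarum Hungaricae} 18 (1967), 25--66.

\bibitem{Inada} K. Inada. A note on the simple majority decision rule. \emph{Econometrica} 32 (1964), 525--531.

\bibitem{KM} E. Kalai and E. Muller. Characterization of domains admitting nondictatorial social welfare functions and nonmanipulable voting procedures. \emph{Journal of Economic Theory} 16 (1977), 457--469.

\bibitem{Spin} A. Karpov, K. Markstr\"om, P. Moros, S. Riis and B. Zhou. Spin recurrences and the asymptotic growth of Condorcet domains. arXiv:2612.32241, 2026.

\bibitem{Local} A. Karpov, K. Markstr\"om, S. Riis and B. Zhou. Local diversity of Condorcet domains. arXiv:2401.11912, 2024.

\bibitem{Improved} A. Karpov, K. Markstr\"om, S. Riis and B. Zhou. Improved lower bounds for the maximum size of Condorcet domains. arXiv:2601.07336, 2026.

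\bibitem{KS} D. Keehan and A. Slinko. A composition of Condorcet domains. arXiv:2412.09852, 2024.

\bibitem{Knuth} D. E. Knuth. \emph{The Art of Computer Programming}, Volume 1. Addison-Wesley, 1968.

\bibitem{MRZ} K. Markstr\"om, S. Riis and B. Zhou. Arrow's single peaked domains, richness, and domains for plurality and the Borda count. arXiv:2401.12547, 2024.

\bibitem{Monjardet} B. Monjardet. Acyclic domains of linear orders: a survey. In \emph{The Mathematics of Preference, Choice and Order}, Springer, 2009, 139--160.

\bibitem{Puppe} C. Puppe. The single-peaked domain revisited: A simple global characterization. \emph{Journal of Economic Theory} 176 (2018), 55--80.

\bibitem{PS} C. Puppe and A. Slinko. Maximal Condorcet domains. A further progress report. \emph{Games and Economic Behavior} 145 (2024), 426--450.

\bibitem{Raynaud} H. Raynaud. Paradoxical results from Inada's conditions for majority rule. Technical report, Stanford University, 1981.

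\bibitem{Raz} R. Raz. VC-dimension of sets of permutations. \emph{Combinatorica} 20 (2000), 241--255.

\bibitem{Sen} A. K. Sen. A possibility theorem on majority decisions. \emph{Econometrica} 34 (1966), 491--499.

\bibitem{Slinko} A. Slinko. Condorcet domains satisfying Arrow's single-peakedness. \emph{Journal of Mathematical Economics} 84 (2019), 166--175.

\bibitem{Circle} A. Slinko. A family of Condorcet domains that are single-peaked on a circle. \emph{Social Choice and Welfare} 63 (2024).

\bibitem{TTT} H. M. Tran, T. N. Tran and S. Tsujie. An axiomatic framework from splitting and merging in MAT-labeled graphs, vines, and single-peaked domains. arXiv:2605.20629, 2026.

\end{thebibliography}

\end{document}
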